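# Parity and power of hypercube moves in multidimensional contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bunea and Besag proposed Markov chain Monte Carlo exact tests for hierarchical models, based on moves that add $\pm1$ to every cell of a $2\times\cdots\times2$ subtable. In $2\times J\times K$ tables, they made these moves irreducible by tolerating a single $-1$. We determine how far the approach extends to $d\ge4$ dimensions. With unlimited negative entries, the moves connect exactly those tables that have the same sufficient statistics and the same parities in all $(d-1)$-way margins. We then find the cost in power, for Poisson tables with $n$ levels per factor and cell means of a common order. In the four-cycle model, the smallest sample size at which some bounded interaction can be detected is $n^{1+o(1)}$ for an unrestricted exact test, $n^{5/2+o(1)}$ for hypercube moves with unlimited negative entries, and $n^{3+o(1)}$ with at most one $-1$. The lower bounds hold for every test statistic and run length. The last exponent is $d-d/2^{d-2}$ for every unsaturated model containing all main effects. For no $d$-way interaction, the unrestricted exponent is $d-d/(d-1)$. Between these two exponents, a typical table can reach no other without total negativity polynomial in $n$, and for $d\ge5$ this range includes tables with all margins positive.

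## 1 Introduction

Exact tests for sparse contingency tables are commonly carried out by running a Markov chain on the tables that share the sufficient statistics of the data. Besag and Clifford [2] showed how to obtain a valid $p$-value even when the chain is reducible, so a poor set of moves costs only power. We compute this cost for the moves that Bunea and Besag [4, Section 4] proposed for higher-dimensional tables.

Consider $d\ge4$ factors with $I_1,\dots,I_d\ge2$ levels, and a table $x$ of independent Poisson counts $x_c$, indexed by cells $c=(c_1,\dots,c_d)$. A *model* is a family $\Delta$ of subsets of $\{1,\dots,d\}$ that is closed under taking subsets and contains every singleton but not the full set. It asserts that the log mean is a sum of terms, each depending only on the factors in one member of $\Delta$. The margins $x_F$, $F\in\Delta$, are sufficient. Given them, the null distribution is

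$$\pi(y)\ \propto\ 1\Big/\prod_c y_c!\,,\qquad y\in S, \tag{1.1}$$

where $S=S(x)$ is the set of non-negative tables with the observed margins. The *interaction graph* has the factors as vertices and the two-element members of $\Delta$ as edges.

**Example 1.** Under *independence*, the graph has no edges.

**Example 2.** In the *$d$-cycle*, the maximal members of $\Delta$ are $\{1,2\},\{2,3\},\dots,\{d,1\}$. The four-cycle is the illustration used in [4].

**Example 3.** Under *no $d$-way interaction*, $\Delta$ contains every proper subset. The sufficient statistics are the sums along *lines*, a line being obtained by fixing all factors but one.

Let $L$ be the group of integer tables whose margins over $\Delta$ vanish. A *cube* is a $2\times\cdots\times2$ set of cells. A *hypercube move* is an element of $L$ that equals $\pm1$ on every cell of a cube and $0$ elsewhere.

For the four-cycle, fixing factors 2 and 4 cuts a cube into four $2\times2$ slices, whose row and column sums must agree up to alternating signs. Fourteen $\pm1$ matrices of order two are determined by their sums, and the other two have zero sums. This gives $14+2^4=30$ moves on each cube, the number reported in [4].

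Bunea and Besag presume that such chains are reducible, but report success with them in up to six dimensions. Their result for $2\times J\times K$ tables suggests a repair, namely to pass through tables with negative entries. We show that a single $-1$ leaves the exponent of the required sample size unchanged, and that even unlimited negativity can leave a polynomial loss. With $n$ levels per factor and about $n^s$ observations, power first becomes possible at the following values of $s$, in the sense defined in Section 2.2.

| Model | Unrestricted exact test | Hypercube moves, unlimited negativity | Hypercube moves, at most one $-1$ |
|---|---|---|---|
| Independence | $0$ | $d/2$ | $d-d/2^{d-2}$ |
| $d$-cycle | $1$ | $(d+1)/2$ | $d-d/2^{d-2}$ |
| No $d$-way interaction | $d-d/(d-1)$ | $d-d/(d-1)$ | $d-d/2^{d-2}$ |

Section 2 describes the tests and alternatives, and Section 3 states the results. Section 4 covers related work and open problems. The proofs are collected in the Appendix.

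## 2 Exact tests on restricted state spaces

**2.1 Communicating classes.** The *negativity* of an integer table $y$ is $\sum_c\max(-y_c,0)$. For $0\le k\le\infty$, let $S_k(x)$ be the set of non-negative tables that can be reached from $x$ by hypercube moves, through tables of negativity at most $k$. Each $S_k$ defines a partition into classes, and

$$S_0(x)\subseteq S_1(x)\subseteq\cdots\subseteq S_\infty(x)\subseteq S(x).$$

The higher-dimensional chains of [4] stay in $S_0(x)$, and the single $-1$ device corresponds to $S_1(x)$.

Fix $\alpha\in(0,1)$. A test with rejection probability $\varphi$ is *exact on* a partition if

$$\sum_{y\in C}\pi(y\mid C)\,\varphi(y)\le\alpha\qquad\text{for every class }C. \tag{2.1}$$

A chain that maintains $\pi$ and never leaves its class also maintains $\pi(\cdot\mid C)$. Hence the parallel and serial tests of [2] satisfy (2.1), for any statistic, proposal probabilities and run length. A test that is exact on one partition is exact on every coarser one.

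**2.2 Thresholds.** Let every factor have $n$ levels, with $n\to\infty$ and $d$ fixed. Fix $s\in(0,d)$ and $\theta>0$, and consider means

$$\mu_c=n^{s-d}\exp(g_c),\qquad \max_c|g_c|\le\theta. \tag{2.2}$$

The sample size is then of order $n^s$. We call a partition

- *powerless* at $s$ if, for every $\theta$, every sequence of means (2.2) and every sequence of tests satisfying (2.1), the power is at most $\alpha+o(1)$;
- *powerful* at $s$ if, for every $\theta$, some such sequences of means and tests give power tending to one.

It has *threshold* $\tau$ if it is powerless for $s<\tau$ and powerful for $s>\tau$. Being powerful is a property of the classes and implies nothing about mixing times. We write "whp" for "with probability tending to one, uniformly over (2.2)".

## 3 Hypercube moves in $d$-dimensional tables

**3.1 Parity.** A hypercube move changes each line sum by $0$ or $\pm2$. When negativity is unrestricted, this is the only obstruction.

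**Proposition 1** *For any model and any numbers of levels, an element of $L$ is a sum of hypercube moves if and only if all its line sums are even. These elements form a subgroup of index $2^\rho$, where*

$$\rho=\sum_{F\notin\Delta,\ |F|<d}\ \prod_{i\in F}(I_i-1).$$

*Thus $S$ splits into at most $2^\rho$ classes $S_\infty$, and into exactly $2^\rho$ if it contains a table with all entries at least $\rho$.*

Hence, outside Example 3, neither positive margins nor negative entries can guarantee irreducibility. For the four-cycle with large counts, there are $64$ classes in a $2^4$ table and $2^{40}$ in a $3^4$ table.

**3.2 At most one negative entry.** Here the threshold does not depend on the model.

**Proposition 2** *For every model, $S_0$ and $S_1$ both have threshold $d-d/2^{d-2}$. Below it, $S_1(x)=\{x\}$ whp.*

In six dimensions this exponent is $45/8$, so the sample size must be nearly as large as the number of cells.

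**3.3 Arbitrary negative entries.** Now the chain may be able to explore a large class. However, we show that in a sufficiently sparse table the line parities effectively identify the cells with odd counts. Only duplicated observations remain mobile, and there are about $n^{2s-d}$ of these.

**Proposition 3** *For every model, $S_\infty$ is powerless for $s<d/2$ and powerful for $s>d-d/(d-1)$.*

Both bounds are attained, by Examples 1 and 3 respectively. The next result covers Examples 1 and 2.

**Proposition 4** *Suppose that the least number of vertices whose removal leaves the interaction graph disconnected is $\kappa\in\{0,1,2\}$. Then $S$ has threshold $\kappa/2$, whereas $S_k$ has threshold $d/2+\kappa/4$ whenever $2^{d-1}-2\le k\le\infty$.*

For the four-cycle, therefore, six negative entries lower the exponent from $3$ to $5/2$. No further relaxation lowers it, although an irreducible chain has threshold $1$.

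**3.4 No $d$-way interaction.** In Example 3 the hypercube moves are the usual basic moves, and $S_\infty=S$. The obstacle is now the amount of negativity required.

**Proposition 5** *Under no $d$-way interaction, $S$ has threshold $d-d/(d-1)$, and above it $S(x)\ne\{x\}$ whp. Nevertheless, for every $s<d-d/2^{d-2}$ there is $\gamma>0$ such that, whp, $S_k(x)=\{x\}$ for all $k\le n^\gamma$.*

For $d\ge5$, we may take $d-1<s<d-d/2^{d-2}$. Every line sum then has polynomially large mean, so all margins are positive whp. Bunea and Besag conjecture that a single $-1$ suffices in three-way tables with positive margins. Proposition 5 shows that the analogue in five or more dimensions fails for almost all tables at these densities, including those generated under the null hypothesis.

## 4 Discussion

Diaconis and Sturmfels [7] identified irreducible sets of moves with generating sets of toric ideals, and De Loera and Onn [6] showed that these can be arbitrarily complicated, even for three-way tables. Smaller sets have therefore received much attention. Chen et al. [5] and Hara et al. [9] exploit the fact that generators of $L$ connect $S$, given enough negativity or long enough combinations of moves. Yoshida and Barnhill [13] study three-way tables with entries allowed to equal $-1$, and Almendra-Hernández et al. [1] give worst-case lower bounds on the relaxation required. Kahle et al. [11] examine when positive margins suffice. These papers concern the connectivity of all tables with given margins. Our bounds concern typical data and the power of the test, and we know of no earlier bounds of this kind for hypercube moves.

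Several ingredients are borrowed. Bases of $L$ like the one in the proof of Proposition 1 are standard; see Hoşten and Sullivant [10]. The swaps used for Proposition 4 are the primitive moves of Dobra [8], and Lemma 1 uses the familiar second moment calculation for planted subgraphs. The line parities form the syndrome of a product of single parity check codes [12], and we take the term "stopping set" from coding theory. The first assertion of Proposition 5 is related to the work of Bresler et al. [3], who ask when a random hypergraph can be recovered from its pairwise projection.

For the models of Proposition 4, the practical remedy is to allow zeros within the cube. The proof shows that swaps between two observations attain the optimal exponent $\kappa/2$ without negative entries.

Our power results assume many levels and comparable cell means, and they do not address the three-way conjecture of [4]. Two further questions remain. For the four-cycle, we do not know the threshold of $S_k$ when $2\le k\le5$. Also, in Propositions 4 and 5, a threshold $\tau$ for $S$ becomes $\min\{(d+\tau)/2,\ d-d/(d-1)\}$ for $S_\infty$. We have not proved this formula for every model.

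## Appendix

Put $h=2^{d-1}$, $\beta=d-s$ and $p=n^{-\beta}$, and note that $2d/h\le1$. Levels of different factors are regarded as distinct, and $v(A)$ is the number of levels used by a set $A$ of cells. We write $\|\cdot\|$ for the $\ell_1$ norm and $m^\pm$ for the positive and negative parts of $m$. Constants may depend on $d,s,\theta$.

Let $P$ be the law of $x$ under (2.2), and let $T(y)=\sum_c g_cy_c$. The total count is constant on any class $C$, so

$$\pi(y\mid C)\ \propto\ P(y)\,e^{-T(y)}. \tag{A.1}$$

On the cube $\{1,2\}^d$, define $\chi_F(c)=\prod_{i\in F}(-1)^{c_i}$. If $F\notin\Delta$, then $\chi_F$ is a hypercube move, because each fixed margin sums over some factor in $F$.

### Proof of Proposition 1

The vectors $e_1$ and $e_j-e_1$, $j\ge2$, form a basis of $\mathbb Z^{I_i}$. Their tensor products form a basis $\{b_c\}$ of the integer tables, where $b_c$ has factor $e_{c_i}-e_1$ for $i\in F(c)=\{i:c_i\ne1\}$ and factor $e_1$ otherwise.

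Taking the $F$-margin annihilates $b_c$ unless $F(c)\subseteq F$, and maps the remaining $b_c$ to a basis of the integer $F$-tables. Hence $z=\sum t_cb_c$ lies in $L$ if and only if $t_c=0$ whenever $F(c)\in\Delta$. Likewise, all its line sums are even if and only if $t_c$ is even whenever $|F(c)|<d$. This gives the index $2^\rho$.

Every hypercube move lies in this subgroup. Conversely, $b_c$ is a hypercube move if $|F(c)|=d$. For any other $c$ with $F(c)\notin\Delta$, replace each factor $e_1$ of $b_c$ by $e_1+e_2$. The result $m$ is a hypercube move that agrees with $b_c$ on the support of $b_c$. Therefore $m-2b_c$ is also a hypercube move, and $2b_c$ is a difference of two moves.

Finally, each coset contains a sum of at most $\rho$ distinct $b_c$, whose entries are at least $-\rho$. This proves the last assertion. $\square$

### A criterion for power

Split the levels of each factor into two halves, labelled 1 and 2, with sizes differing by at most one. A function $g$ on $\{1,2\}^d$ then defines means (2.2). A *copy* of a table $m$ on $\{1,2\}^d$ is obtained by choosing one level from each half of each factor.

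**Lemma 1** *Let the non-zero entries of $m$ be $\pm a$, with $a\in\{1,2\}$, and let $\sum g_cm_c>0$. Suppose that*

(i) *for every copy of $m$ and every table $x\ge0$, the tables $x+m^+$ and $x+m^-$ lie in the same class;*

(ii) *$v(B)>\beta a|B|$ for every non-empty subset $B$ of the support of $m^+$ or of $m^-$.*

*Then a test that is exact on the classes has power tending to one against $g$.*

*Proof.* Add a uniformly random copy of $m^+$, with support $A$, to $x\sim P$. The resulting law has density

$$E_A\prod_{c\in A}\frac{(x_c)_a}{\mu_c^a}$$

with respect to $P$, where $(x)_a$ is the falling factorial. Each factor has mean one and second moment $O(p^{-a})$. An independent copy $A'$ contains a given $B\subseteq A$ with probability $O(n^{-v(B)})$. The density therefore has second moment at most

$$1+\sum_{B\neq\emptyset}O\big(n^{-v(B)+\beta a|B|}\big)=1+o(1),$$

so the addition changes $P$ by $o(1)$ in total variation. The same holds for $m^-$.

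Fix $R$, choose $R$ independent copies of $m$, and form $x^+$ and $x^-$ by adding to $x$ all their positive parts or all their negative parts. Both tables have laws within $o(1)$ of $P$. They lie in the same class, and $T(x^+)-T(x^-)=D$, where $D=R\sum g_cm_c$.

Reject when $q(x)=\pi\{T\ge T(x)\mid C\}$ is at most $\alpha$, where $C$ is the class of $x$. This test satisfies (2.1). Writing $G_C(t)=P(T\le t\mid C)$, we obtain from (A.1)

$$q(x)\le\frac{e^{-T(x)}}{E(e^{-T}\mid C)}\le\frac{e^{-D}}{G_C(T(x)-D)}.$$

Thus $q(x^+)>\alpha$ implies $G_C(T(x^-))<e^{-D}/\alpha$, which has probability at most $e^{-D}/\alpha+o(1)$. Since $R$ is arbitrary, $P(q>\alpha)\to0$. $\square$

### Proof of Proposition 2

Suppose first that $\beta<2d/h$. Choose $F\notin\Delta$ and apply Lemma 1 to $S_0$, with $m=\chi_F$ and $g=\theta\chi_F$. If $B$ uses all $2d$ levels, then $|B|\le h$. Otherwise $B$ lies in a facet of the cube. Every move sums to zero on a facet, since the one-way margins are fixed, so $|B|\le h/2$, while $v(B)\ge d$. In both cases (ii) holds.

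Now let $\beta>2d/h$. Whp the following statements hold.

(a) No cube has total count $h$ or more.

(b) There are no distinct intersecting cubes $A,A'$ with at least $h-1$ occupied cells in $A$ and at least $h-1-u$ in $A'\setminus A$, where $u=\min(|A\cap A'|,h/2)$.

Indeed, (a) fails with probability $O(n^{2d}p^h)$. If $A\cap A'$ has dimension $d-r$, the expected number of pairs in (b) is $O(n^{2d+r}p^{2h-2-u})$. This tends to zero provided that

$$r+4d/h+2du/h\le2d.$$

For $r\le2$, the left side is at most $2+2+d$. For $r\ge3$, we have $u\le h/4$, and it is at most $d+2+d/2$. Both bounds suffice when $d\ge4$.

Assume (a) and (b), and suppose that there is a path of negativity at most one from $x$ to a different non-negative table. Take a shortest such path, ending at $y$, so that every intermediate table contains a $-1$. Each move decreases $h$ cells, of which at least $h-1$ must be positive beforehand. By (a), the first cube $A$ therefore contains exactly $h-1$ ones and $h+1$ zeros.

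Consider the first move, if any, on another cube $A'$. Just before it, the table equals $x$ outside $A$ and has a $-1$ in $A$. If $A'$ is disjoint from $A$, all $h$ decreased cells must be occupied in $x$, contrary to (a). Otherwise $A\cap A'$ lies in a facet of $A'$ and contains at most $u$ of the decreased cells, contrary to (b).

Thus all the moves are on $A$, and the entries of $y-x$ on $A$ have a common parity. Also $y$ has total $h-1$ on $A$. Odd parity would give $y$ at least $h+1$ positive entries there, and even parity forces $y=x$. Hence $S_1(x)=\{x\}$, and (2.1) gives $\varphi(x)\le\alpha$. $\square$

### A criterion for lack of power

A *stopping set* is a non-empty set of cells that meets no line in exactly one cell. In a $j$-dimensional array it has at least $2^j$ cells, by induction, because it meets at least two parallel slices. Applying this within a slice, we obtain

$$v(W)\le d|W|/h\qquad\text{for every stopping set }W. \tag{A.2}$$

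Fix $\beta_0>d/(d-1)$, and call a set $A$ *dense* if $v(A)<\beta_0|A|$.

**Lemma 2** *There are constants $K,K'$, depending only on $d$ and $\beta_0$, with the following property. If a stopping set $W$ is partitioned into $U$ and $V$, then there are at least $|W|/K'$ disjoint dense sets of size at most $K$, each contained in $U$ or in $V$.*

*Proof.* For $B\subseteq W$, let $\sigma(B)$ count the levels used by $B$, counting twice those used by more than one cell. Then

$$v(B\cap U)+v(B\cap V)\le\sigma(B).$$

So if $\sigma(B)<\beta_0|B|$, one of $B\cap U$ and $B\cap V$ is dense.

Order the cells of $W$ cyclically on each line, and grow $B$ from any single cell of $W$ as follows. Choose $c\in B$ that is alone in $B$ on exactly $r\ge1$ of its lines, and add its successors on those $r$ lines. After the first step, $\sigma(B)\le3d$.

At a later step, each new cell has just one level not shared with $c$. Hence $\sigma$ increases by at most $r$ plus the number of levels previously used by $c$ alone. As $c$ already shares a line with another cell of $B$, there is at most one such level. If $r\le d-2$, then $c$ shares lines in two directions, and there is none. The increase is thus at most $d$ when $r=d-1$ and at most $r$ otherwise. Consequently

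$$\sigma(B)\le3d+\frac d{d-1}|B|.$$

Stop as soon as the right side is less than $\beta_0|B|$, which happens by some bounded size $K$. If growth becomes impossible earlier, then $B$ is a stopping set, and (A.2) gives $\sigma(B)\le2d|B|/h\le|B|$. Either way, $B$ contains a dense set of the required kind.

The graph joining cells to their successors has degree at most $2d$, and $B$ lies within distance $K$ of its starting cell. We can greedily choose at least $|W|/(2d+1)^{2K}$ starting cells at mutual distances greater than $2K$. They give disjoint sets. $\square$

**Lemma 3** *Let $\beta>d/(d-1)$. Suppose that there is a constant $K_1$ for which, whp, $x$ has the following property: for every $y\in S_\infty(x)\setminus\{x\}$, some stopping set $W\subseteq\operatorname{supp}x\cup\operatorname{supp}y$ satisfies $\|x-y\|\le K_1|W|$. Then $S_\infty$ is powerless.*

*Proof.* Draw $x$ from $P$ and then $y$ from $\pi(\cdot\mid S_\infty(x))$, and let $Q$ be their joint law. By (2.1), the power is at most $\alpha+Q(x\ne y)$. By (A.1),

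$$Q(x,y)=e^{T(x)-T(y)}Q(y,x)\le e^{\theta\|x-y\|}Q(y,x). \tag{A.3}$$

Choose $d/(d-1)<\beta_0<\beta$, and consider only dense sets of size at most $K$. There are $O(n^{\beta_0a})$ of size $a$, each fully occupied with probability $O(p^a)$. The expected number in $\operatorname{supp}x$ is therefore $\eta=O(n^{\beta_0-\beta})=o(1)$. By independence, $\operatorname{supp}x$ contains $j$ disjoint ones with probability at most $\eta^j$.

Suppose that $x$ has the stated property, that its support contains no dense set, and that $y\neq x$. Apply Lemma 2 with $U=W\cap\operatorname{supp}x$. It follows that $\operatorname{supp}y$ contains $j=\lceil|W|/K'\rceil\ge1$ disjoint dense sets, and that $\|x-y\|\le K_1K'j$. We now interchange $x$ and $y$ by (A.3). Since the first marginal of $Q$ is $P$,

$$Q(x\ne y)\le o(1)+\sum_{j\ge1}\big(e^{\theta K_1K'}\eta\big)^j=o(1).\qquad\square$$

### Proof of Proposition 3

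If $s<d/2$, then $n^dp^2\to0$, so $x$ is binary whp. For $y\in S_\infty(x)$, let $W$ be the set on which $x-y$ is odd. It meets every line in an even number of cells and contains every cell with $x_c>y_c$. Hence $\|x-y\|=2\|(x-y)^+\|\le2|W|$, and Lemma 3 applies.

Now let $\beta<d/(d-1)$. By Proposition 1, the partition by line sums refines $S_\infty$, so it suffices to show that this partition is powerful. Draw $x$ from $P$ and $y$ from $\pi$ given the line sums of $x$. Let $X,Y$ be their supports and $t$ their common total. Put $\xi=d\max(\beta-1,0)$, so that $\xi<\beta$, and choose $\epsilon>0$ with $\xi+(2d+1)\epsilon<\beta$. We claim that

$$|X\setminus Y|>\epsilon t\qquad\text{whp}. \tag{A.4}$$

Whp, $t$ has order $n^s$ and $|X|\ge(1-\epsilon)t$, since $E(t-|X|)\le\sum\mu_c^2=o(n^s)$. Given $t$, regard $x$ as arising from a sequence of $t$ cells. Each sequence has probability at most $n^{-dt}e^{2\theta t}$, and the number of possible collections of line sums is at most

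$$\binom{n^{d-1}+t}{t}^d\le n^{\xi t}e^{O(t)}.$$

So whp the observed line sums are produced by at least $n^{(d-\xi-\epsilon)t}$ sequences. By (1.1), $y$ arises from a uniform choice among these. If $|X\setminus Y|\le\epsilon t$, then at least $(1-2\epsilon)t$ terms of the chosen sequence lie in $X$. The number of such sequences is at most

$$2^t\,t^t\,n^{2d\epsilon t}=n^{(d-\beta+2d\epsilon)t}e^{O(t)}.$$

By the choice of $\epsilon$, this is a vanishing proportion, which proves (A.4).

Next choose the $g_c$ independently and uniformly from $\{-\theta,\theta\}$, and use the statistic $u(y)=\sum_{c\in Y}g_c$. Given $x$ and $y$, the $g_c$ are independent, with means $\theta\tanh(\theta x_c-p\sinh\theta)$. These means are negative outside $X$ and, for large $n$, at least $\theta\tanh(\theta/2)$ on $X$. Under (A.4), the difference

$$u(x)-u(y)=\sum_{X\setminus Y}g_c-\sum_{Y\setminus X}g_c$$

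has conditional mean at least $\epsilon t\theta\tanh(\theta/2)$ and variance at most $2t\theta^2$. By Chebyshev's inequality, $u(y)\ge u(x)$ has probability $o(1)$. This probability is the expected conditional $p$-value, averaged over $g$. Hence the $p$-value tends to zero in probability for some deterministic sequence of $g$. $\square$

### Proof of Proposition 4

*Power.* Partition the factors into $Z,R_1,R_2$, where $|Z|=\kappa$ and no edge joins the non-empty sets $R_1$ and $R_2$. Let $[a,b]$ be the cell with level $1$ on $Z$, level $a$ on $R_1$ and level $b$ on $R_2$. Define $m$ to be $+1$ at $[1,1]$ and $[2,2]$, $-1$ at $[1,2]$ and $[2,1]$, and zero elsewhere. Each member of $\Delta$ lies in $Z\cup R_1$ or in $Z\cup R_2$, so $m\in L$.

Choose $i\in R_1$ and $j\in R_2$, and put $\chi=\chi_{\{i,j\}}$ and $g=\theta\chi$. Then $\chi$ agrees with $m$ on the support of $m$. The supports of $m^+$ and $m^-$ each consist of two cells using $2d-\kappa$ levels. Lemma 1 therefore shows that $S$ is powerful when $2\beta<2d-\kappa$, that is, when $s>\kappa/2$.

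Both $\chi$ and $\chi-2m$ are hypercube moves. Subtracting the first and then adding the second takes $x+2m^+$ to $x+2m^-$, through a table of negativity at most $h-2$. Applied to $2m$, Lemma 1 shows that $S_{h-2}$ is powerful when $4\beta<2d-\kappa$, that is, when $s>d/2+\kappa/4$.

*Lack of power.* The case $\kappa=0$ follows from Proposition 3, so let $\kappa\in\{1,2\}$. Suppose that a set $X$ contains each cell independently with probability $O(n^{-\beta'})$, where $\beta'>d-\kappa/2$. We claim that, whp:

(a) no two cells of $X$ share two levels;

(b) if a cell $c$ is such that, for every edge $ij$, some $A_{ij}\in X$ has the levels $c_i$ and $c_j$, then $c\in X$.

The interaction graph is connected, so (b) follows if $A_{ij}=A_{ij'}$ for all adjacent edges $ij$ and $ij'$. For $\kappa=1$, the expected number of pairs of cells sharing any level is $O(n^{2d-1-2\beta'})=o(1)$, and both claims follow.

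For $\kappa=2$, form the bipartite graph that joins each cell of $X$ to its levels. The expected number of cycles of length $2r$ is at most $\{O(n^{d-1-\beta'})\}^r$, so whp this graph is a forest. This gives (a). There is a path from $j$ to $j'$ in the interaction graph that avoids $i$. It yields a walk in the forest from $A_{ij}$ to $A_{ij'}$ that avoids their common neighbour $c_i$. Hence $A_{ij}=A_{ij'}$, proving (b).

If $s<\kappa/2$, take $X=\operatorname{supp}x$. By (b), every $y\in S(x)$ is supported on $X$. By (a), the margin on any one edge then forces $y=x$. Thus $S$ is powerless.

If $s<d/2+\kappa/4$, take $X=\{c:x_c\ge2\}$ and $\beta'=2\beta$. For $y\in S_\infty(x)$, let $W$ be the set on which $x-y$ is odd, and put $x'=\lfloor x/2\rfloor$ and $y'=\lfloor y/2\rfloor$. Equality of the margins of $x$ and $y$ gives

$$\|x'_F-y'_F\|\le|W|/2$$

for each of the $\ell$ edges $F$. By (b), every cell outside $X$ contributes to some edge margin at a position where $x'_F$ vanishes. So the total of $y'$ outside $X$ is at most $\ell|W|/2$. Using (a) and the margin on one edge, we then obtain $\sum_{c\in X}|x'_c-y'_c|\le(\ell+1)|W|/2$. Therefore

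$$\|x-y\|\le|W|+2\|x'-y'\|\le(2\ell+2)|W|.$$

If $y\ne x$, then $W$ is non-empty and so is a stopping set. Since $\beta>(d-1)/2>d/(d-1)$, Lemma 3 shows that $S_\infty$ is powerless, and hence so is every $S_k$. $\square$

### Proof of Proposition 5

Here $S=S_\infty$ by Proposition 1. The assertions above the threshold follow from Proposition 3 and (A.4). Below it, $\beta>1$, so all counts are less than $d$ whp. If $y\in S(x)\setminus\{x\}$, then $W=\operatorname{supp}(x-y)$ is a stopping set, and $\|x-y\|=2\|(x-y)^+\|\le2d|W|$. Lemma 3 applies.

Finally, let $\beta>2d/h$. Choose $\delta\in(0,1)$ and $\gamma>0$ so that

$$2d/h+4d\gamma<(1-\delta)\beta.$$

A non-zero $z\in L$ with $\|z\|=2a$ uses at most $2da/h\le a$ levels, by (A.2). Choosing these levels and then listing the positive and negative units shows that there are at most $(dn)^{2da/h}a^{2da}$ such $z$.

If $x+z$ has negativity at most $\delta a$, then $x\ge w$ for some table $0\le w\le z^-$ of total at least $(1-\delta)a$. A Poisson variable of mean $\mu$ is at least $j$ with probability at most $\mu^j$. For large $n$, this event therefore has probability at most $2^a(e^\theta p)^{(1-\delta)a}$. Summing over $z$ with $a\le n^{2\gamma}$ gives at most

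$$\sum_{a\ge1}\Big\{O\big(n^{2d/h+4d\gamma-(1-\delta)\beta}\big)\Big\}^a=o(1).$$

Thus, whp, $x+z$ has negativity greater than $\delta a$ whenever $z\in L$ and $1\le a=\|z\|/2\le n^{2\gamma}$.

Along a path of hypercube moves from $x$, the value of $a$ starts at zero and changes by at most $h$ at each step. If the negativity never exceeds $n^\gamma$, then $a$ cannot enter the interval $[n^\gamma/\delta,\ n^{2\gamma}]$, and for large $n$ it cannot jump over it. Every table on the path other than $x$ therefore has a negative entry. $\square$
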